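# The Price of Equal Weights in Stackelberg GAN

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stackelberg GAN of Zhang et al. averages its generators with equal weights, on the grounds that learning the weights is unnecessary. We determine what this choice costs. Let $\Delta_k$ be the worst-case error of $k$ generators with learned weights. We show that $I$ generators with equal weights have error at most $\frac eI(\Delta_1+\dots+\Delta_I)$, and that the constant $e$ is optimal. More precisely, for every $I$ and every sequence of bounds on the $\Delta_k$, we compute the exact worst-case error of equal weights. No concavity, continuity or finite dimension is assumed, so the result is a Shapley–Folkman theorem for arbitrary bounded games. We also determine, up to absolute constants, how many generators the best fixed weights need. In general equal weights cannot pass the rate $1/I$, but one explicit vector of unequal weights matches every polynomial rate that learned weights attain.

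## 1 Introduction

A generative adversarial network (GAN) with one generator need not have an approximate equilibrium, and a standard remedy is to use a mixture of generators. Arora et al. [1] showed that $\widetilde{\mathcal O}(1/\epsilon^2)$ generators give an $\epsilon$-approximate equilibrium. They proposed MIX+GAN, which learns the mixture weights. Zhang et al. [13] proposed the Stackelberg GAN, in which each of $I$ generators has weight $1/I$. For payoffs that are concave in the $t$ parameters of the discriminator, they used the Shapley–Folkman lemma to bound the minimax gap by $\mathcal O(t/I)$.

Zhang et al. argue informally that learned weights can be dropped, because expressive generators can rescale themselves. This suggests a question that neither analysis addresses. *If we know how well an architecture performs with learned weights, what can we guarantee with equal weights, or with any weights fixed in advance?*

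The obvious approach is to round $k$ learned weights to multiples of $1/I$. This costs $\mathcal O(k/I)$ and turns a rate $k^{-\alpha}$ into $I^{-\alpha/(1+\alpha)}$. We show that this loss is avoidable, and we identify the true one.

**Our Contributions.**

- We find the exact worst-case error of equal weights in terms of the errors of learned weights (Theorem 1). It lies between their running average and $e$ times that average. The extremal examples have linear discriminators and a connected family of generators.

  *Differences from prior work.* The bound of [13] needs concavity to vanish, and says nothing new until $I$ exceeds $t$. Ours applies to every bounded payoff and is exact for every $I$.

- We determine how many generators the best fixed weights need (Theorem 3 and Table 1). We also give universal weights, depending only on $I$, that lose nothing in any polynomial rate (Theorem 4).

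- Under the hypotheses of [13], we sharpen the gap bound and show that fixed geometric weights need only $\mathcal O(t\log(1/\epsilon))$ generators (Corollary 5). For smooth discriminators, we obtain the rate $\mathcal O(1/I)$ without concavity (Corollary 6).

| Bound on $\Delta_k$ | Learned weights | Best fixed weights | Equal weights |
|---|---|---|---|
| $k^{-\alpha}$, $\alpha<1$ | $\epsilon^{-1/\alpha}$ | $\epsilon^{-1/\alpha}$ | $\epsilon^{-1/\alpha}$ |
| $k^{-1}$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ | $\epsilon^{-1}\log(1/\epsilon)$ |
| $k^{-\alpha}$, $\alpha>1$ | $\epsilon^{-1/\alpha}$ | $\epsilon^{-1/\alpha}$ | $\epsilon^{-1}$ |
| $e^{-k}$ | $\log(1/\epsilon)$ | $\log^2(1/\epsilon)$ | $\epsilon^{-1}$ |
| $1$ for $k\le t$, then $0$ | $t$ | $t\log(1/\epsilon)$ | $t/\epsilon$ |

*Table 1: Order of the worst-case number of generators needed for a small error $\epsilon$.*

## 2 Weighted Stackelberg GAN

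**Notations.** Generator parameters $\gamma$ range over a set $\Gamma$, and discriminator parameters $\theta$ over a set $\Theta$. All measures on $\Gamma$ have finite support. We write $\mathcal M$ for the probability measures and $\mathcal M_k$ for those with at most $k$ atoms. A *weight vector* $\mathbf a=(a_1,\dots,a_I)$ has positive entries with sum $1$, and $I$ is its *length*. The set of convex combinations of at most $k$ points of $X$ is $\mathsf{conv}_kX$. Hausdorff distance is $d_H$.

### 2.1 Model Setup

**Preliminaries.** As in [13], the payoff is
$$\phi(\gamma;\theta)=\mathbb E_{\mathbf x\sim\mathcal P_d}f(D_\theta(\mathbf x))+\mathbb E_{\mathbf z\sim\mathcal P_z}f\big(1-D_\theta(G_\gamma(\mathbf z))\big),$$
where $f$ is concave and increasing. The choice $f(x)=x$ gives the Wasserstein GAN. Our theorems hold for any bounded function $\phi$ on $\Gamma\times\Theta$, which we call a *game*.

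With weights $\mathbf a$, the minimax and maximin values are
$$w(\mathbf a)=\inf_{\gamma_1,\dots,\gamma_I}\sup_\theta\sum_{i=1}^Ia_i\phi(\gamma_i;\theta),\qquad q^*=\sup_\theta\inf_\gamma\phi(\gamma;\theta).$$
The maximin value does not depend on $\mathbf a$. Equal weights give the value $w^*$ of the Stackelberg GAN. Learning the weights of $k$ generators gives $w_k$, the infimum of $w(\mathbf a)$ over vectors of length $k$. Put $w_\infty=\inf_kw_k$.

**Errors of learned and fixed weights.** For a signed measure $\xi$ of total mass zero, let
$$\rho(\xi)=\sup_\theta\int\phi(\gamma;\theta)\,d\xi(\gamma).$$
Thus $\rho(\nu-\mu)$ is the most that a discriminator gains when the mixture $\mu$ is replaced by $\nu$. Define
$$\Delta_k=\sup_{\mu\in\mathcal M}\ \inf_{\nu\in\mathcal M_k}\rho(\nu-\mu),\qquad E(\mathbf a)=\sup_{\mu\in\mathcal M}\ \inf_{\gamma_1,\dots,\gamma_I}\rho\Big(\sum_ia_i\delta_{\gamma_i}-\mu\Big),$$
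and write $E_I=E(1/I,\dots,1/I)$. These numbers are nonnegative, as one sees by placing $\mu$ at a near-minimizer of $\phi(\cdot;\theta)$ for one fixed $\theta$. The data term cancels in $\rho$, so they do not depend on $\mathcal P_d$.

**How do these errors relate to the minimax gap?** For every data distribution, the definitions give
$$w(\mathbf a)-q^*\le(w_\infty-q^*)+E(\mathbf a).$$
No mixture of generators can remove the first term. It vanishes if the constant discriminator $1/2$ is available and the data are realizable by mixtures. For a Wasserstein GAN, $E(\mathbf a)$ and $\Delta_k$ are *exactly* the suprema of the gaps $w(\mathbf a)-q^*$ and $w_k-q^*$ over realizable data (Lemma 12).

**Linear GANs.** Our lower bounds use a simple class of games. A *linear GAN in $\mathbb R^n$* has $f(x)=x$ and discriminators $D_\theta(\mathbf x)=\frac12-\theta^T\mathbf x$ with $\|\theta\|_2\le1$. Each generator emits a single point, which is a bounded Lipschitz function of $\gamma\in\mathbb R^n$. If $X$ is the set of emitted points, then in the Euclidean norm
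$$\Delta_k=d_H(\mathsf{conv}_kX,\mathsf{conv}X),\qquad E(\mathbf a)=d_H(a_1X+\dots+a_IX,\mathsf{conv}X).\tag{1}$$

## 3 Analysis of Weighted Stackelberg GAN

A *profile* is a sequence $s_1\ge s_2\ge\dots\ge0$. A game *obeys* $s$ if $\Delta_k\le s_k$ for all $k$. All proofs are in the appendix.

### 3.1 Equal Weights

Given a profile, define
$$V(0)=0,\qquad V(n)=\min_{1\le k\le n}\{ns_k+V(k-1)\}.\tag{2}$$

**Theorem 1.** *For every profile $s$ and every $I\ge1$,*
$$\sup\{E_I:\text{the game obeys }s\}=\frac{V(I)}I.$$
*The supremum is unchanged if it is restricted to linear GANs in $\mathbb R^{I+1}$. Moreover, $\sum_{k\le I}s_k\le V(I)\le e\sum_{k\le I}s_k$. In particular, every game satisfies*
$$E_I\le\frac eI\sum_{k=1}^I\Delta_k,$$
*and $e$ cannot be replaced by a smaller absolute constant.*

Taking $\Gamma=X$, $\Theta$ the dual unit ball and $\phi$ the pairing gives a geometric statement.

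**Corollary 2.** *Every nonempty bounded subset $X$ of a normed space satisfies*
$$d_H\Big(\frac{X+\dots+X}I,\ \mathsf{conv}X\Big)\le\frac eI\sum_{k=1}^Id_H(\mathsf{conv}_kX,\ \mathsf{conv}X),$$
*where the Minkowski sum has $I$ terms. The constant $e$ is optimal even for compact connected subsets of Euclidean spaces.*

**Remark 1.** In $\mathbb R^t$, the terms with $k>t$ vanish by Carathéodory's theorem. The recursion then gives $V(I)\le t\Delta_1$, which is the Shapley–Folkman bound. In general, $\sum_k\Delta_k$ takes the place of "dimension times non-convexity". Whenever this sum is finite, equal weights have error $\mathcal O(1/I)$.

**Remark 2.** The comparison must be uniform over the data. Take point masses on $\{1,2,\dots\}$ as generators, all $[0,1]$-valued functions as discriminators, and $f(x)=x$. The gap is then a total variation distance. For $\mathcal P_d(j)\propto j^{-1-\alpha}$, learned weights have gap $\mathcal O(k^{-\alpha})$. With equal weights, each $j$ with $\mathcal P_d(j)\le1/(2I)$ contributes at least $\mathcal P_d(j)/2$, so the gap is $\Omega(I^{-\alpha/(1+\alpha)})$. Hence a guarantee for one data distribution yields nothing better than naive rounding.

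### 3.2 Fixed Unequal Weights

The framework of [13] also permits generators to draw fixed but unequal numbers of samples. We next determine how much unequal weights can help.

Suppose that $s_k\to0$, and let $N(\tau)=\#\{k:s_k>\tau\}$. With learned weights, the profile guarantees error $\tau$ from $N(\tau)+1$ generators. Let $I_{\mathsf{fix}}(\epsilon)$ be the least length of a vector $\mathbf a$ with $E(\mathbf a)\le\epsilon$ in every game obeying $s$. Define $I_{\mathsf{eq}}(\epsilon)$ in the same way, with $\mathbf a$ restricted to equal weights.

**Theorem 3.** *For every profile tending to zero and every $\epsilon>0$,*
$$\frac1\epsilon\int_\epsilon^\infty N(\tau)\,d\tau\ \le\ I_{\mathsf{eq}}(\epsilon)\ \le\ 1+\frac6\epsilon\int_{\epsilon/5}^\infty N(\tau)\,d\tau,\tag{3}$$
$$\frac13\int_{2\epsilon}^\infty N(\tau)\frac{d\tau}\tau\ \le\ I_{\mathsf{fix}}(\epsilon)\ \le\ 1+3\int_{\epsilon/5}^\infty N(\tau)\frac{d\tau}\tau.\tag{4}$$
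*A single linear GAN obeying $s$ forces the lower bound in (4) on all weight vectors.*

By the last sentence, tuning the fixed weights to the architecture does not help in the worst case. The weights behind the upper bound in (4) depend on the profile. For polynomial rates, even that knowledge is unnecessary.

Let $k_j=\lfloor I/(2(j+1)^2)\rfloor$ for $j\ge0$, and let $J$ be the first index with $k_J=0$. The *universal vector* $\mathbf a^{(I)}$ has $k_j$ entries equal to $2^{-j-1}/k_j$ for each $j<J$, and one further entry $2^{-J}$.

**Theorem 4.** *The vector $\mathbf a^{(I)}$ has length at most $I$. For every game and every $\alpha>0$,*
$$\sup_{I\ge1}I^\alpha E(\mathbf a^{(I)})\le c_\alpha\sup_{k\ge1}k^\alpha\Delta_k,\qquad c_\alpha=2^\alpha\sum_{j\ge0}2^{-j}(j+1)^{2\alpha}.$$

### 3.3 Consequences for the Minimax Gap

First consider the setting of [13, Corollary 2], where $\phi$ need not be bounded. Here $\Theta=\mathbb R^t$, each $\phi(\gamma;\cdot)$ is concave, and $q^*$ is finite. The function
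$$h(\mathbf u)=\inf_\gamma\sup_\theta\{\phi(\gamma;\theta)+\mathbf u^T\theta\}$$
is assumed to be finite and continuous on a compact convex set $U$, and $+\infty$ elsewhere. Let $\breve{\mathsf{cl}}h$ be its convex closure. Let $h^{[k]}(\mathbf u)$ be the infimum of $\int h\,d\nu$ over probability measures on $U$ with mean $\mathbf u$ and at most $k$ atoms. Put
$$\Delta_k^h=\sup_{\mathbf u\in U}\{h^{[k]}(\mathbf u)-\breve{\mathsf{cl}}h(\mathbf u)\}.$$
Then $\Delta_1^h$ is the non-convexity $\Delta_\gamma$ of [13], where the bound $w^*-q^*\le(t+1)\Delta_\gamma/I$ is proved.

**Corollary 5.** *In this setting,*
$$w^*-q^*\le\frac1I\min\Big\{t\Delta_\gamma,\ e\sum_{k\le\min(I,t)}\Delta_k^h\Big\}.$$
*The weights with partial sums $a_1+\dots+a_i=(1+1/t)^{i-I}$ satisfy*
$$w(\mathbf a)-q^*\le(1+1/t)^{1-I}\Delta_\gamma.$$

So gap $\epsilon$ is reached once $I\ge1+(t+1)\ln(\Delta_\gamma/\epsilon)$, with no weights to learn. The next result replaces concavity by smoothness.

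**Corollary 6.** *Suppose that the generators take values in $[0,1]^p$, and that the functions $f(1-D_\theta)$ have $C^r$ norm at most $L$ on this cube, for an integer $r\ge1$. Then $E(\mathbf a^{(I)})\le C_{p,r}LI^{-r/p}$. If $r>p$, then also $E_I\le C_{p,r}L/I$.*

For every $r$, this covers sigmoid and tanh discriminators of fixed architecture with bounded parameters. The constants depend on the data dimension, so the improvement over [1] concerns the dependence on $\epsilon$.

**Related Work.** Duality gap bounds from the Shapley–Folkman lemma [11] go back to Aubin and Ekeland [2]. Bi and Tang [3] refined them using $k$-term convex hulls. They measure the distance from $h$ to $h^{[k]}$, whereas we use the distance from $h^{[k]}$ to the convex closure. Kerdreux, Colin and d'Aspremont [8] combined the lemma with approximate Carathéodory bounds. Reis and Rothvoss [9] bounded the error of uniform averages by vector balancing constants. Theorem 1 accepts any weighted approximation result as input, however it was proved.

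The closest comparisons of equal and free weights that we know concern quantization in Wasserstein distance. Chevallier [5] removes mass $1/I$ at a time from a measure on a cube, and obtains a running average of covering radii. Our upper bound uses the same idea of peeling off mass. Boedihardjo [4] bounds the uniform quantization error of a given measure by its free quantization errors at smaller dyadic sizes. That result concerns a single measure and is not implied by ours. Both works are specific to transport distances. In a general game the errors of different atoms can cancel, so we repeatedly re-approximate the whole remaining mixture.

Ehler et al. [7] construct cubature formulas with prescribed weights on manifolds. The geometric weights in Corollary 5 amount to iterating Schneider's theorem [10] that $X+t\,\mathsf{conv}X$ is convex for compact $X\subset\mathbb R^t$. The randomly shifted geometric sequence behind the constant $e$ is familiar from online bidding [6]. Finally, van Hintum [12] constructed nearly flat sets in $\mathbb R^{I+1}$ whose first $I$ Minkowski averages come no closer to the convex hull. This corresponds to our lower bound for a constant profile. Our sets are also nearly flat, and the new ingredient is a concave height function that encodes an arbitrary profile.

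## 4 Conclusions

Uniformly over the data, equal weights preserve every rate $k^{-\alpha}$ of learned weights with $\alpha<1$. They can lose a logarithm at $\alpha=1$, and can stall at $1/I$ beyond it. Their exact worst-case error is given by (2). Fixed unequal weights preserve all polynomial rates. These results concern the values of the games, and we make no claim that gradient methods find the mixtures we construct.

## References

[1] S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). ICML, 2017.

[2] J.-P. Aubin, I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.* 1, 1976.

[3] Y. Bi, A. Tang. Duality gap estimation via a refined Shapley–Folkman lemma. *SIAM J. Optim.* 30, 2020.

[4] M. T. Boedihardjo. Optimality of empirical measures as quantizers. arXiv:2508.02615.

[5] J. Chevallier. Uniform decomposition of probability measures: quantization, classification, rate of convergence. arXiv:1801.02871.

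[6] M. Chrobak, C. Kenyon, J. Noga, N. E. Young. Incremental medians via online bidding. *Algorithmica* 50, 2008.

[7] M. Ehler, U. Etayo, B. Gariboldi, G. Gigante, T. Peter. Asymptotically optimal cubature formulas on manifolds for prefixed weights. arXiv:1810.01106.

[8] T. Kerdreux, I. Colin, A. d'Aspremont. An approximate Shapley–Folkman theorem. arXiv:1712.08559.

[9] V. Reis, T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614.

[10] R. Schneider. A measure of convexity for compact sets. *Pacific J. Math.* 58, 1975.

[11] R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37, 1969.

[12] P. van Hintum. The sharp threshold for Hausdorff convexification under Minkowski addition. arXiv:2606.10815.

[13] H. Zhang, S. Xu, J. Jiao, P. Xie, R. Salakhutdinov, E. P. Xing. Stackelberg GAN: Towards provable minimax equilibrium via multi-generator architectures. arXiv:1811.08010.

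## A Proofs of Main Results

All upper bounds use only that $\rho$ is subadditive and positively homogeneous, with $\rho(0)=0$. They remain valid if $\rho$ takes the value $+\infty$. The properties of $V$ that we need are in Lemma 11.

### A.1 Proof of Theorem 1: Equal Weights

**Theorem 1 (restated).** *The supremum of $E_I$ over games obeying $s$, or over linear GANs in $\mathbb R^{I+1}$ obeying $s$, is $V(I)/I$. Moreover, $\sum_{k\le I}s_k\le V(I)\le e\sum_{k\le I}s_k$, and the constant in $E_I\le\frac eI\sum_{k\le I}\Delta_k$ is optimal.*

We begin with a lemma for arbitrary weights. Put $A_n=a_1+\dots+a_n$ and $T(0)=0$, and let
$$T(n)=\sup_\mu\ \inf_{\gamma_1,\dots,\gamma_n}\rho\Big(\sum_{i\le n}a_i\delta_{\gamma_i}-\mu\Big),$$
where $\mu$ ranges over nonnegative measures of mass $A_n$. Thus $T(I)=E(\mathbf a)$.

**Lemma 7.** *Suppose that the game obeys $s$, that $0\le m<n\le I$, and that $A_i\ge ka_i$ for all $m<i\le n$. Then $T(n)\le A_ns_k+T(m)$.*

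*Proof.* Let $\mu$ have mass $A_n$, and let $\zeta>0$. By homogeneity, there is a nonnegative measure $\nu_n$ of mass $A_n$, with at most $k$ atoms, such that $\rho(\nu_n-\mu)\le A_ns_k+\zeta$.

For $i=n,n-1,\dots,m+1$, suppose that $\nu_i\ge0$ has mass $A_i$ and at most $k$ atoms. Some atom $\gamma_i$ has mass at least $A_i/k\ge a_i$. Hence $\nu_{i-1}=\nu_i-a_i\delta_{\gamma_i}$ is nonnegative, has mass $A_{i-1}$, and has at most $k$ atoms.

For any choice of $\gamma_1,\dots,\gamma_m$, we now have
$$\sum_{i\le n}a_i\delta_{\gamma_i}-\mu=(\nu_n-\mu)+\Big(\sum_{i\le m}a_i\delta_{\gamma_i}-\nu_m\Big).$$
Apply subadditivity, take the infimum over $\gamma_1,\dots,\gamma_m$, and let $\zeta\to0$. ∎

**The extremal game.** We may assume $s_1>0$. Fix an integer $p\ge1$ and a tolerance $0<\zeta<s_1$. Put $\eta=\zeta/s_1$ and $K=ps_1/\eta$. Define
$$H(\ell)=\min_{1\le k\le p+1}\{s_k+\ell\,V(k-1)\},\qquad\ell\ge0.$$
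This function is nonnegative, nondecreasing, concave and at most $s_1$. By Lemma 11(a),
$$H(1/n)=V(n)/n\qquad(1\le n\le p).\tag{5}$$

For $\mathbf u\in[0,1]^p$, let $\bar u$ be the mean of its coordinates. Define
$$P=\{(\mathbf u,y):\mathbf u\in[0,1]^p,\ -H(\bar u)\le y\le0\},$$
$$S=\{(\mathbf u,y)\in P:\ y=0\ \text{ or }\ \max_ju_j=1\},\qquad X=\{(K\mathbf u,y):(\mathbf u,y)\in S\}.$$
The set $P$ is a convex polytope, so $\mathsf{conv}S\subseteq P$.

The set $S$ is a Lipschitz image of $\mathbb R^{p+1}$. To see this, project onto $P$, and then add $\min\{1-u_1,\dots,1-u_p,-y\}$ to all $p+1$ coordinates. Because $H$ is nondecreasing, the result lies in $S$, and points of $S$ are fixed. So $X$ defines a linear GAN in $\mathbb R^{p+1}$, and (1) applies.

**Lemma 8.** *This game obeys $s$. Also, $(\mathbf 1/n,-V(n)/n)\in\mathsf{conv}S$ for $1\le n\le p$, where $\mathbf 1$ is the all-ones vector.*

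*Proof.* For $k\ge p+2$, Carathéodory's theorem gives $\Delta_k=0$. Let $k\le p+1$ and $(\mathbf u,y)\in P$. It suffices to find a point
$$(\mathbf u,y_0)\in\mathsf{conv}_kS\quad\text{with}\quad y_0\le-H(\bar u)+s_k.\tag{6}$$
Indeed, multiplying the last coordinate by a number in $[0,1]$ maps $S$ into itself. Hence $(\mathbf u,\max\{y,y_0\})\in\mathsf{conv}_kS$. This point differs from $(\mathbf u,y)$ only in the last coordinate, and by at most $s_k$.

If $k=1$ or $\mathbf u=\mathbf 0$, then $H(\bar u)\le s_k$, and $y_0=0$ satisfies (6). Otherwise let $n=k-1$, and let $F$ index the $n$ largest coordinates of $\mathbf u$. Put
$$\lambda=\min\Big\{1,\sum_{j\in F}u_j\Big\}>0,\qquad\mathbf v=\mathbf u/\lambda.$$
Since $\lambda\ge\max_ju_j$, we have $\mathbf v\in[0,1]^p$. Also $\sum_{j\in F}v_j\ge1$. The polytope
$$Q=\Big\{\mathbf v'\in[0,1]^p:\ v'_j=v_j\text{ for }j\notin F,\ \ \sum_{j\in F}v'_j=\sum_{j\in F}v_j\Big\}$$
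has dimension at most $n-1$. So $\mathbf v$ is a convex combination of at most $n$ of its vertices.

A vertex of $Q$ has at most one coordinate in $F$ strictly between $0$ and $1$, since two such coordinates could be perturbed in opposite directions. Its coordinates in $F$ sum to at least $1$, so one of them equals $1$. Every point of $Q$ has coordinate mean $\bar v$. Therefore
$$(\mathbf v,-H(\bar v))\in\mathsf{conv}_nS.\tag{7}$$
Give this point weight $\lambda$, and give $(\mathbf 0,0)\in S$ weight $1-\lambda$. We obtain $(\mathbf u,y_0)\in\mathsf{conv}_kS$ with $y_0=-\lambda H(\bar u/\lambda)$.

If $\lambda=1$, then (6) holds. If $\lambda<1$, then $\lambda=\sum_{j\in F}u_j\ge n\bar u$, and so
$$\lambda H(\bar u/\lambda)=\min_{l\le p+1}\{\lambda s_l+\bar uV(l-1)\}\ge\bar u\min_{l\le p+1}\{ns_l+V(l-1)\}=\bar uV(n).$$
The definition of $H$ gives $\bar uV(n)\ge H(\bar u)-s_k$, which proves (6).

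For the last assertion, take $\mathbf u=\mathbf 1/n$ and $k=n+1$. Then $\lambda=1$, and the claim follows from (5) and (7). ∎

**Lemma 9.** *Let $\mathbf a$ be a weight vector of any length. For $1\le n\le p$, let $B(n)$ be the sum of its entries that are smaller than $1/n$. Then in this game*
$$E(\mathbf a)\ge\frac{V(n)-V(k-1)}n-B(n)s_k-\zeta\qquad(1\le k\le n).\tag{8}$$
*Consequently, if $1\le m\le n$ and $B(n)\le m/n$, then*
$$E(\mathbf a)\ge\Big(\frac mn-B(n)\Big)s_m-\zeta.\tag{9}$$

*Proof.* By Lemma 8, and because $S$ contains the origin, the point
$$(\mathbf u^*,y^*)=(1-\eta)\big(\mathbf 1/n,\,-V(n)/n\big)$$
lies in $\mathsf{conv}S$. Let $(\mathbf u,y)=\sum_ia_i(\mathbf u^i,y^i)$ with all $(\mathbf u^i,y^i)\in S$. We bound the distance from $(K\mathbf u,y)$ to $(K\mathbf u^*,y^*)$.

Suppose that $u_j\ge1/n$ for some $j$. Then the distance is at least $K\eta/n\ge s_1\ge V(n)/n$, which exceeds the right side of (8).

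Suppose instead that $u_j<1/n$ for all $j$. Any index $i$ with $a_i\ge1/n$ then has $\max_ju^i_j<1$, so $y^i=0$ by the definition of $S$. For the other indices, $-y^i\le H(\bar u^i)\le s_k+\bar u^iV(k-1)$. Summing gives
$$-y\le B(n)s_k+\bar uV(k-1)\le B(n)s_k+V(k-1)/n.$$
Since $-y^*\ge V(n)/n-\eta s_1=V(n)/n-\zeta$, the difference $y-y^*$ is at least the right side of (8).

For (9), choose $k\le m$ with $V(m)=ms_k+V(k-1)$. Since $V(n)\ge V(m)$, (8) gives $E(\mathbf a)\ge(m/n-B(n))s_k-\zeta$. Finally, $s_k\ge s_m$. ∎

*Proof of Theorem 1.* For equal weights, $A_i=ia_i$. Lemma 7 with $m=k-1$ gives
$$T(n)\le\frac nIs_k+T(k-1)\qquad(1\le k\le n\le I).$$
By induction, $T(n)\le V(n)/I$. Hence $E_I\le V(I)/I$.

Conversely, use the extremal game with $p=I$. Equal weights have $B(I)=0$, so (8) with $n=I$ and $k=1$ gives $E_I\ge V(I)/I-\zeta$. Let $\zeta\to0$.

The bounds on $V(I)$ are Lemma 11(b). If $E_I\le\frac cI\sum_{k\le I}\Delta_k$ held for all $I$ and all linear GANs, the lower bound just proved would give $V(I)\le c\sum_{k\le I}s_k$ for all $I$ and all profiles. Lemma 11(c) then forces $c\ge e$. ∎

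### A.2 Proofs of Theorems 3 and 4: Fixed Unequal Weights

**Lemma 10.** *Let $k_0,\dots,k_{J-1}\ge1$ be integers, and let $k_J=0$. Let $\mathbf a$ consist of one entry $2^{-J}$ and, for each $j<J$, a block of $k_j$ entries $2^{-j-1}/k_j$. Then every game obeying $s$ has*
$$E(\mathbf a)\le\sum_{j=0}^J2^{-j}s_{k_j+1}.$$

*Proof.* List the entry $2^{-J}$ first, followed by the blocks $J-1,\dots,0$. The partial sum is $2^{-j-1}$ just before block $j$, and $2^{-j}$ at its end. Within that block, $A_i\ge2^{-j-1}+a_i=(k_j+1)a_i$. Apply Lemma 7 to each block with $k=k_j+1$, and to the first entry with $k=1$. ∎

**Theorem 3 (restated).** *The bounds (3) and (4) hold, and one linear GAN forces the lower bound in (4) on all weight vectors.*

*Proof.* **Equal weights.** We use the identity
$$\sum_{k\le I}s_k=\int_0^\infty\min\{I,N(\tau)\}\,d\tau.$$
If $I\ge\frac6\epsilon\int_{\epsilon/5}^\infty N$, Theorem 1 gives $E_I\le e(\epsilon/5+\epsilon/6)<\epsilon$.

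Conversely, suppose that $E_I\le\epsilon$ in every game obeying $s$. By Theorem 1, $\sum_{k\le I}s_k\le I\epsilon$. Hence $s_I\le\epsilon$, so $N(\tau)<I$ for $\tau\ge\epsilon$. The identity now gives $I\epsilon\ge\int_\epsilon^\infty N$.

**Fixed weights, upper bound.** Put $\tau_j=2^{(j+1)/2}\epsilon/5$ and $k_j=N(\tau_j)$. Let $J$ be the first index with $k_J=0$. Since $s_{k_j+1}\le\tau_j$, Lemma 10 gives
$$E(\mathbf a)\le\sum_{j\ge0}2^{-j}\tau_j=\frac{2+2\sqrt2}5\,\epsilon<\epsilon.$$
Because $N$ is nonincreasing, the length of $\mathbf a$ is
$$1+\sum_{j\ge0}N(\tau_j)\le1+\frac2{\ln2}\int_{\epsilon/5}^\infty N(\tau)\frac{d\tau}\tau,$$
and $2/\ln2<3$.

**Fixed weights, lower bound.** Put $m_j=N(2^{j+1}\epsilon)$ and $n_j=2^jm_j$ for $j\ge0$. The set $\mathcal J=\{j:m_j\ge1\}$ is finite. If it is empty, the integral vanishes and there is nothing to prove. For $j\in\mathcal J$ we have $s_{m_j}>2^{j+1}\epsilon$. So we can choose $\zeta>0$ with
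$$2^{-j-1}s_{m_j}-\zeta>\epsilon\qquad\text{for all }j\in\mathcal J.$$
Use the extremal game with this $\zeta$ and with $p=\max_jn_j$.

Let $\mathbf a$ have length $I$ and satisfy $E(\mathbf a)\le\epsilon$. Then $B(n_j)>2^{-j-1}$ for each $j\in\mathcal J$, since otherwise (9) would give $E(\mathbf a)>\epsilon$.

Partition $(0,1]$ into consecutive intervals whose lengths are the weights, in increasing order. Let $a(x)$ be the length of the interval containing $x$. For $j\in\mathcal J$ we have $a(x)<1/n_j$ on $(2^{-j-2},2^{-j-1}]$. Therefore
$$I=\int_0^1\frac{dx}{a(x)}\ge\sum_{j\in\mathcal J}2^{-j-2}n_j=\frac14\sum_{j\ge0}N(2^{j+1}\epsilon)\ge\frac1{4\ln2}\int_{2\epsilon}^\infty N(\tau)\frac{d\tau}\tau.$$
Finally, $4\ln2<3$. ∎

**Theorem 4 (restated).** *The vector $\mathbf a^{(I)}$ has length at most $I$. If $\Delta_k\le Ck^{-\alpha}$ for all $k$, then $E(\mathbf a^{(I)})\le c_\alpha CI^{-\alpha}$.*

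*Proof.* The integer $\sum_jk_j$ is at most $\pi^2I/12<I$, so the length is at most $I$. For every $j\le J$ we have $k_j+1>I/(2(j+1)^2)$. Lemma 10 with $s_k=Ck^{-\alpha}$ gives
$$E(\mathbf a^{(I)})\le C\sum_{j=0}^J2^{-j}\Big(\frac{2(j+1)^2}I\Big)^\alpha\le c_\alpha CI^{-\alpha}.\qquad∎$$

### A.3 Proofs of Corollaries 5 and 6: Consequences for the Minimax Gap

*Proof of Corollary 5.* Since $h$ is continuous on the compact set $U$, the convex hull of its graph is compact. So $\breve{\mathsf{cl}}h(\mathbf u)$ is the minimum of $\int h\,d\mu$ over finitely supported probability measures with mean $\mathbf u$. On a fixed finite support, this is a linear program with $t+1$ equality constraints. Hence some minimizer has at most $t+1$ atoms, and $\Delta_k^h=0$ for $k>t$.

By concavity, the conjugate of $h$ is
$$h^*(\theta)=\sup_\gamma(-\phi(\gamma;\cdot))^{**}(\theta)=-\inf_\gamma\phi(\gamma;\theta).$$
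Thus $\breve{\mathsf{cl}}h(\mathbf 0)=h^{**}(\mathbf 0)=q^*$. Since $q^*$ is finite, some finitely supported probability measure $\mu_0$ on $U$ has mean $\mathbf 0$ and $\int h\,d\mu_0=q^*$.

For signed measures on $U$ of mass zero, put $\rho^h(\xi)=\int h\,d\xi$ if $\int\mathbf u\,d\xi=\mathbf 0$, and $\rho^h(\xi)=+\infty$ otherwise. This functional is subadditive and positively homogeneous, and it obeys the profile $(\Delta^h_k)$. Let $E^h(\mathbf a)$ be its fixed-weight error.

If $\sum_ia_i\mathbf u_i=\mathbf 0$, then
$$\sup_\theta\sum_ia_i\phi(\gamma_i;\theta)\le\sum_ia_i\sup_\theta\{\phi(\gamma_i;\theta)+\mathbf u_i^T\theta\}.$$
Hence $w(\mathbf a)\le\sum_ia_ih(\mathbf u_i)$. Applying the definition of $E^h$ to $\mu_0$ gives $w(\mathbf a)-q^*\le E^h(\mathbf a)$.

For equal weights, $E^h\le V(I)/I$. If $I\le t$, then $V(I)\le I\Delta_\gamma$. If $I>t$, taking $k=t+1$ in (2) gives $V(I)\le V(t)\le t\Delta_\gamma$. Lemma 11(b) gives the other term in the minimum.

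For the geometric weights, $A_i=(t+1)a_i$ for $i\ge2$. Apply Lemma 7 with $k=t+1$ to these indices, and with $k=1$ to the first index. This gives $E^h(\mathbf a)\le A_1\Delta_\gamma$. ∎

*Proof of Corollary 6.* Split $[0,1]^p$ into $m^p$ equal cubes. The piecewise polynomials of degree less than $r$ form a space of dimension $cm^p$, where $c=\binom{p+r-1}p$. This space contains the constants. By Carathéodory's theorem, any mixture of generators can be replaced by a mixture of at most $cm^p$ of them without changing the expectation of any function in the space.

By Taylor's theorem, each $f(1-D_\theta)$ is uniformly within $C_{p,r}Lm^{-r}$ of the space. Hence $\Delta_{cm^p}\le2C_{p,r}Lm^{-r}$. Together with $\Delta_1\le2L$ and monotonicity, this gives $\Delta_k\le C'_{p,r}Lk^{-r/p}$ for all $k$. Apply Theorems 4 and 1. ∎

## B Useful Lemmas

**Lemma 11.** *Let $V$ be defined by (2).*

*(a) $V$ is nondecreasing, and $V(n)\le ns_k+V(k-1)$ for all $n\ge0$ and all $k\ge1$.*

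*(b) $\sum_{k\le I}s_k\le V(I)\le e\sum_{k\le I}s_k$.*

*(c) For $s_k=1/k$, the ratio $V(I)/\sum_{k\le I}s_k$ tends to $e$.*

*Proof.* (a) Let $k$ attain the minimum defining $V(n+1)$. If $k\le n$, then $V(n+1)\ge ns_k+V(k-1)\ge V(n)$. If $k=n+1$, then $V(n+1)\ge V(n)$ directly. The second assertion is the definition when $k\le n$, and follows from monotonicity when $k>n$.

(b) The lower bound follows by induction from $ns_k\ge s_k+\dots+s_n$.

For the upper bound, let $Z$ be uniform on $[0,1]$, and put $y_j=Ie^{-Z-j}$ for $j\ge0$. Set $n_0=I$ and $n_{j+1}=\lceil y_j\rceil-1$. Then $n_j\le ey_j$ for every $j$, and $n_j=0$ for large $j$. By (a),
$$V(n_j)\le ey_js_{\lceil y_j\rceil}+V(n_{j+1}).$$
Summing over $j$ and taking expectations gives
$$V(I)\le e\int_0^\infty Ie^{-x}s_{\lceil Ie^{-x}\rceil}\,dx=e\int_0^Is_{\lceil y\rceil}\,dy=e\sum_{k\le I}s_k.$$

(c) Unrolling (2) gives integers $I+1=k_0>k_1>\dots>k_r=1$ with
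$$V(I)=\sum_{j=1}^r\frac{k_{j-1}-1}{k_j}.$$
Fix $2\le M\le I$, and let $j_0$ be the first index with $k_{j_0}<M$. For $1\le j\le j_0$ we have $k_{j-1}\ge M$. Using $x\ge e\ln x$, we obtain
$$V(I)\ge\Big(1-\frac1M\Big)e\sum_{j=1}^{j_0}\ln\frac{k_{j-1}}{k_j}\ge\Big(1-\frac1M\Big)e\ln\frac{I+1}M.$$
Divide by $\sum_{k\le I}1/k\sim\ln I$, let $I\to\infty$, and then let $M\to\infty$. Together with (b), this proves the claim. ∎

Let $\mathcal P_\mu$ denote the output distribution of the mixture $\mu$. Call $\mathcal P_d$ *realizable* if for every $\zeta>0$ some $\mu\in\mathcal M$ satisfies
$$\sup_\theta\big|\mathbb E_{\mathcal P_\mu}f(1-D_\theta)-\mathbb E_{\mathcal P_d}f(1-D_\theta)\big|\le\zeta.$$

**Lemma 12.** *Suppose that the constant $1/2$ is one of the discriminators. For realizable data, $w_\infty=q^*=2f(1/2)$. If moreover $f(x)=x$, then*
$$\sup_{\mathcal P_d}\big(w(\mathbf a)-q^*\big)=E(\mathbf a),\qquad\sup_{\mathcal P_d}\big(w_k-q^*\big)=\Delta_k,$$
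*where the suprema are over realizable data.*

*Proof.* The constant discriminator gives $q^*\ge2f(1/2)$. For $\mu$ as in the definition, concavity of $f$ gives
$$\int\phi(\gamma;\theta)\,d\mu(\gamma)\le\mathbb E_{\mathcal P_d}\big[f(D_\theta)+f(1-D_\theta)\big]+\zeta\le2f(1/2)+\zeta.$$
Since $q^*\le w_\infty$, the first claim follows.

If $f(x)=x$, then $\int\phi(\gamma;\theta)\,d\mu$ is within $\zeta$ of $q^*=1$ for every $\theta$. Hence every $\nu\in\mathcal M$ satisfies
$$\Big|\sup_\theta\int\phi(\gamma;\theta)\,d\nu-q^*-\rho(\nu-\mu)\Big|\le\zeta.$$
This bounds the two suprema by $E(\mathbf a)$ and $\Delta_k$. Taking $\mathcal P_d=\mathcal P_\mu$, for which the inequality holds with $\zeta=0$, gives the reverse bounds. ∎
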